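# Strategic Exploration in Games with Hidden Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

The best general guarantees for self-play in a game tree grow linearly with the number of information sets. This work asks how much of the tree a learner can skip, whatever the payoffs. Call a set of moves a *chain* if each is made with knowledge of all the earlier ones, and let $\Lambda$ be the largest number of action combinations along a chain. We consider perfect-recall games of fixed length whose secrets, such as private cards, take a bounded number of values. We show that, at any small fixed accuracy, $\tilde\Theta(\Lambda)$ episodes are necessary and sufficient to learn a Nash equilibrium of a two-player zero-sum game, or a coarse correlated equilibrium of an $n$-player general-sum game. When two players see each other's moves one turn late, this is about the square root of the size of the tree. With $n$ players it can be the $n$-th root. We also identify exactly the two-player information structures for which the restriction on secret moves can be dropped.

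## 1 Introduction

Self-play is expensive because game trees are large, and a learner saves little unless it leaves most of the tree unvisited. Existing sample complexity bounds for games with imperfect information promise no such saving, since they charge for every information set (Bai et al., 2022; Fiegel et al., 2023).

Loftin et al. (2021) argued that much of this exploration is unnecessary. Outcomes that adversaries can reach only by cooperating may say nothing about equilibrium play. Their Strategic ULCB algorithm avoids such outcomes and learns quickly in experiments, although its proven bound still scales with the whole game. They noted that alpha-beta pruning exploits the same idea in turn-based games, and left general-sum games and imperfect information as open directions.

In this paper we determine, in both settings, how much exploration can be avoided in the worst case. The answer depends on the kind of cooperation involved. Suppose one player tries an unfamiliar action, and a second player sees it and replies with another. That outcome may have to be explored. If the two would have to try their unfamiliar actions without either seeing the other's, the outcome can be skipped. The only exception arises when a player can keep a secret that takes many values.

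In Section 4 we make this precise with a lower bound and an algorithm, *Chain CFR*, that nearly attains it. In Section 5 we show that the exception is real, and that the algorithm's exponential dependence on depth cannot be avoided. Our main conclusion is that the cost of learning is set by the longest chain of mutually visible moves. That cost can be far below the number of information sets.

## 2 Preliminaries

A game has $n\ge2$ players and $H$ moves, numbered in time order. Move $i$ belongs to player $p(i)$ and has $A_i\ge1$ actions. Every player has at least one move. A *play* $z$ assigns an action to each move. There are $N=\prod_iA_i$ plays, and we write $A=\max_iA_i$.

All chance events are collected in a *deal* $\theta\in\Theta$, drawn from a known distribution $q$ with full support. At move $i$, its owner observes a signal $s_i(\theta)$ and the actions of a set $O(i)\subseteq\{1,\dots,i-1\}$ of moves. We say that $i$ *sees* these moves. We assume perfect recall: if $j<i$ have the same owner, then $\{j\}\cup O(j)\subseteq O(i)$ and $s_i$ determines $s_j$.

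This *structure* is known. The mean payoffs $u_p(\theta,z)\in[0,1]$ are unknown and arbitrary. In each episode the learner chooses a deal and a play, and observes an independent random payoff vector in $[0,1]^n$ with mean $u(\theta,z)$. If nature draws and reveals the deal instead, the learner can discard deals of probability below $\epsilon/|\Theta|$ and wait for the one it wants. This shifts expected payoffs by at most $\epsilon$ and multiplies the expected number of episodes by at most $|\Theta|/\epsilon$.

A policy maps a player's observations to distributions over actions. By Kuhn (1953), every mixture of one player's policies is equivalent to a policy. A distribution over policy profiles is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE) if no player gains more than $\epsilon$ by switching to a fixed policy.

A game is zero-sum if $n=2$ and $u_1+u_2=1$. We then measure a pair of policies by
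$$\mathrm{NashConv}(\mu,\nu)=\max_{\mu'}u_1(\mu',\nu)-\min_{\nu'}u_1(\mu,\nu').$$
A pair with $\mathrm{NashConv}\le\epsilon$ is an $\epsilon$-CCE. Conversely, adding the two players' inequalities shows that the marginals of an $\epsilon$-CCE have $\mathrm{NashConv}\le2\epsilon$.

## 3 Related Work

For games with imperfect information, Bai et al. (2022) and Fiegel et al. (2023) give sample complexity bounds linear in the number of pairs of an information set and an action. A recent preprint sharpens these for unknown trees (arXiv:2612.47225). Unlike ours, their learners need not know the chance probabilities. The matching lower bounds come from instances in which only one player's actions matter. They leave open whether a learner must pay for information sets created by the *other* players' moves.

Two extreme structures are well understood. In turn-based trees, alpha-beta visits about $\sqrt N$ leaves under perfect move ordering (Knuth and Moore, 1975). In the worst case, however, it and every other algorithm save at most a constant factor per move (Saks and Wigderson, 1986; Santha, 1995). In one-shot games, a number of queries nearly linear in the number of actions suffices (Grigoriadis and Khachiyan, 1995; Goldberg and Roth, 2016).

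Using a one-shot solver inside backward induction, in the manner of Kearns et al. (2000), handles trees of simultaneous rounds. That approach needs subgames, and a game with delayed observations has none. Pruning rules for simultaneous moves have also been evaluated empirically (Saffidine et al., 2012). Zhang and Sandholm (2020) show that small parts of a tree can sometimes certify an equilibrium, but that such certificates may not exist or may be hard to find.

Our algorithm combines several known ideas:

- It minimizes regret at each information set while sampling the other moves, as in CFR and Monte Carlo CFR (Zinkevich et al., 2007; Lanctot et al., 2009).
- It restarts learners on nested time scales. Peng and Rubinstein (2024a) and Dagan et al. (2024) use this device for swap regret. Peng and Rubinstein (2024b) obtain iteration counts independent of the number of types in Bayesian games.
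- It sparsifies its output by sampling (Althöfer, 1994).
- It evaluates a global computation only where needed (Parnas and Ron, 2007).

Structures without secrets correspond to the partially nested information structures of Ho and Chu (1972).

## 4 Strategic Exploration

Consider a zero-sum game with two moves of $A$ actions each. If the second player sees the first move, each opening may have its own hidden refutation, and finding these takes $\Omega(A^2)$ episodes. If the second player does not see it, each action need only be tried against a small sample of the opponent's actions. Then $\tilde O(A)$ episodes suffice. This section extends the contrast to every structure.

### 4.1 Chains and Secrets

Let $\prec$ be the transitive closure of "is seen by". When $j\prec i$ we call $j$ an *ancestor* of $i$.

**Definition 4.1 (Chains and secrets).** A *chain* is a set of moves in which each sees all the earlier ones. We define
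$$\Lambda=\max_{\text{chains }C}\ \prod_{i\in C}A_i .$$
A move $j$ is *secret* if some $i\succ j$ does not see it, and *open* otherwise. The number of joint values of the deal and the secret moves is
$$Z=|\Theta|\prod_{j\text{ secret}}A_j .$$

Being hidden does not make a move secret. A move is secret only if someone observes a decision that could depend on it without observing the move itself. The structures below have no secret moves.

| Structure, with all $A_i=A$ and $N=A^H$ | Order of information set–action pairs | $\Lambda$ |
|---|---|---|
| Two players alternate and see everything | $A^H$ | $A^H$ |
| Two players alternate, only the second sees the other ($H$ even) | $A^H$ | $A^{H/2+1}$ |
| Two players alternate, each seeing the other one turn late | $A^{H-1}$ | $A^{\lceil H/2\rceil}$ |
| $n$ players move in $H/n$ simultaneous rounds | $A^{H-n+1}$ | $A^{H/n}$ |
| $n$ players rotate, with $O(i)=\{1,\dots,i-n\}$ | $A^{H-n+1}$ | $A^{\lceil H/n\rceil}$ |

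For two players with all $A_i=A$, König's theorem gives $\Lambda=N/A^m$. Here $m$ is the largest number of disjoint pairs of moves in which neither sees the other.

### 4.2 Unavoidable Exploration

We first show that no learner can save much along a chain, whichever players own its moves.

**Theorem 4.1.** *Fix any structure. Suppose a learner uses at most $K$ episodes and, on every game with this structure, outputs a $\frac1{10n}$-CCE with probability at least $9/10$. Then*
$$K+1\ \ge\ \frac{\Lambda}{2\cdot6^H}.$$
*The bound holds even if payoffs are deterministic and, when $n=2$, zero-sum.*

The proof is in Appendix A. It extends the hard distribution of Saks and Wigderson (1986) to $n$ players.

### 4.3 Chain CFR

A *position* $h$ of move $i$ consists of a deal and the actions of all ancestors of $i$. Its *context* is the list of actions of the open ancestors. All positions in an information set share one context, and each context has at most $Z$ positions.

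The *rank* $r(i)$ is one plus the largest number of changes of owner along a $\prec$-increasing sequence ending at $i$. Let $R=\max_ir(i)$. Let $g\ge1$ be the least integer such that $|r(i)-r(j)|\le g$ for all $\prec$-incomparable $i,j$. Always $g\le H$. We have $g=1$ in every two-player game (Lemma B.1) and in every row of the table.

The algorithm runs through times $t\in[T]^R$ in lexicographic order. We write $t|_k$ for the first $\min(k,R)$ coordinates of $t$. The times extending a prefix $\tau$ form the *block* $\tau$.

> **Algorithm 1: Chain CFR.** At each time $t$, perform each step for all moves $i$, positions $h$ of $i$, and actions $a$.
>
> 1. **Policy.** Writing $t|_{r(i)}=(\tau,l)$, set $\pi_i^t(a\mid h)\propto\exp\big(\eta\sum_{l'<l}\hat G_i^{(\tau,l')}(h,a)\big)$.
> 2. **Sample.** If $t$ begins the block $t|_{r(i)+g}$, draw $\sigma_i^t(h)\sim\pi_i^t(\cdot\mid h)$. Otherwise keep the previous draw.
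> 3. **Belief.** Over the positions $h'=(\theta',z')$ in the information set of $h$, set $b_i^t(h'\mid h)\propto q(\theta')\prod_{j\prec i,\ p(j)\ne p(i)}\pi_j^t(z'_j\mid h')$. Each factor is evaluated at the position of $j$ contained in $h'$.
> 4. **Rollout.** Play an episode that agrees with $h$, takes $a$ at move $i$, and follows $\sigma^t$ at all other moves. Let $X_i^t(h,a)$ be the payoff to $p(i)$.
> 5. **Estimate.** If $t$ ends a block $\tau\in[T]^{r(i)}$, let $\hat G_i^\tau(h,a)$ be the average over times $t'$ in this block of $\sum_{h'}b_i^{t'}(h'\mid h)X_i^{t'}(h',a)$.
>
> **Output.** For each open move $j$, prefix $\tau\in[T]^{r(j)}$ and context $c$, let $\bar\pi$ be the average of $\pi_j^\tau(\cdot\mid h)$ over the positions with context $c$. Draw $Z^2T$ actions independently from $\bar\pi$. Let $\kappa(a)$ be the empirical frequency of $a$ divided by $\bar\pi(a)$. At these positions set $\rho_j^\tau(a\mid h)\propto\kappa(a)\pi_j^\tau(a\mid h)$. For secret moves set $\rho_j=\pi_j$. Return the uniform distribution over the profiles $\rho^t$.

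Here $\pi_i^t$ and $\rho_i^t$ depend only on $t|_{r(i)}$, so we also index them by that prefix.

Run in full, Algorithm 1 would visit the whole tree. **We run it on demand.** The learner computes $\rho^t$ only at contexts reachable when at most one player departs from $\rho^t$, and outputs a fixed action elsewhere. It obtains the quantities it needs recursively and stores them. It plays a rollout only when the result is requested.

**Theorem 4.2.** *Let $\epsilon,\delta\in(0,1)$. Let $T$ be the least positive integer with $T\ge121H^2\ell/\epsilon^2$, where $\ell=\ln(4H^2ZNT^H/\delta)$, and let $\eta=\sqrt{8\ell/T}$. On any game, Chain CFR uses at most*
$$\Lambda\cdot\big(8Z^3T^{g+2}\big)^H$$
*episodes, and its output is an $\epsilon$-CCE with probability at least $1-\delta$.*

Note that $T=O\big(H^3\epsilon^{-2}\log(2HZA/\epsilon\delta)\big)$. The full proof is in Appendix B, and we sketch it here.

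A move learns on a faster time scale than the opponents' moves that it observes. The distribution of its observations is therefore frozen while it learns. This lets us add local regrets along a single play, with no sum over information sets.

Because there are few time steps, each context ever samples only a small *repertoire* of actions. Call any other action an *experiment*. A rollout for move $i$ keeps the experiments that $i$ sees, may add one at $i$, and draws all other moves from their repertoires. So **the experiments in every episode form a chain**, and counting such episodes gives the bound. This property plays the role of strategic efficiency here, though it differs from the confidence-set definition of Loftin et al. (2021).

**Corollary 4.1.** *Fix $H$, $Z$, $\epsilon\le\frac1{10n}$ and $\delta=\frac1{10}$. For every structure, the worst-case number of episodes needed to learn an $\epsilon$-CCE is $\tilde\Theta(\Lambda)$, up to factors polylogarithmic in $A$. The same holds for reaching $\mathrm{NashConv}\le\epsilon$ in zero-sum games.*

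The length need not be fixed. For two players with all $A_i=A$, the two bounds differ by a factor $N^{o(1)}$ whenever $\log(HZ/\epsilon)=o(\log A)$.

## 5 Limits of Strategic Exploration

The bound in Theorem 4.2 grows with $Z$, and its dependence on $1/\epsilon$ compounds with depth. We give one family of games for each feature, showing that neither can be removed.

### 5.1 Commitment Games

In a two-player structure, a *commitment* consists of moves $x,x'$ of one player and $y,y'$ of the other such that:

- neither of $x$ and $y$ sees the other;
- $x'$ sees both $x$ and $y$;
- $y'$ sees $x'$ but not $x$.

The first player thus makes a hidden choice, receives a challenge, and answers it publicly while the choice is still hidden.

**Theorem 5.1.** *Consider a two-player structure with a single deal.*

*(a) If it has no commitment, then for all action sets it is equivalent to a structure with $Z=1$ and the same $\Lambda$. Hence $\Lambda\cdot\mathrm{poly}(H,1/\epsilon,\log(2A/\delta))^H$ episodes suffice.*

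*(b) If it has a commitment, then for every large $k$ there are action sets with $N=400k^3$ and $\Lambda=200k^2$ for which the following holds. Any learner using at most $N/400$ episodes has, on some zero-sum game, $\mathrm{NashConv}>1/4$ with probability greater than $1/2$.*

So the sample complexity is $\tilde\Theta(\Lambda)$ for all action sets exactly when there is no commitment. The proof is in Appendix C. In the hard games, a player who mixes over a small repertoire at $x$ is exposed by its own answer.

### 5.2 Simultaneous-Move Games

**Theorem 5.2.** *Let $A\ge16$ be a power of two and let $0<\epsilon\le1/8$. Consider zero-sum games with $D$ simultaneous rounds, in which the players have $A$ and $3A-2$ actions per round. A learner that reaches $\mathrm{NashConv}\le\epsilon$ with probability at least $1/2$ on all such games needs at least*
$$\frac A{64}\left(\frac{\min\{A^2,\ A/\epsilon^2\}}{65}\right)^{D-1}$$
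*episodes, even when payoffs are deterministic.*

The proof is in Appendix D. Here $\Lambda\le(3A)^D$. For $A\ge\epsilon^{-2}$, a further factor of order $(195\epsilon^2)^{-(D-1)}$ beyond $\Lambda$ is therefore necessary. For smaller $A$, a learner can save only a constant factor per round over the number of information set–action pairs. Large action sets are essential to the savings in Section 4.

## 6 Conclusion

We have shown that, when secrets take few values, a learner need only explore joint experiments in which each participant has seen the earlier ones, and that in the worst case it must explore those. This gives the sample complexity of self-play as a function of the information structure, for any number of players and without a zero-sum assumption.

Several questions remain. We do not know the exact exponent for structures with commitments over large action sets, or the best factor per move. Our learner also controls all players and knows the chance probabilities. It would be useful to know whether independent learners can achieve the same savings.

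## A Proof of Theorem 4.1

Fix a chain attaining $\Lambda$. Its action sequences form a tree with $\Lambda$ leaves. We label each leaf with a *loser*, who receives 0 while everyone else receives 1. Payoffs ignore the deal and all other moves.

For a player $p$, define a random labelling $\mathcal D^p$ of any subtree as follows. Tag its root with $p$. At a node owned by $o$, one uniformly random child inherits the node's tag, and all other children are tagged $o$. The tag of a leaf is its loser.

Under $\mathcal D^p$, any player $p'\ne p$ can avoid losing by always choosing the inheriting child, since then no node on the path is tagged $p'$. This is a legal policy because each move of the chain sees the earlier ones. In an $\epsilon$-CCE, player $p$ therefore loses with probability at least $1-(n-1)\epsilon$.

**Lemma A.1.** *Suppose an algorithm makes a random number $Q$ of queries to a subtree of height $d$ with $M$ leaves. For all $p,p'$, the laws of its transcript under $\mathcal D^p$ and $\mathcal D^{p'}$ are within total variation distance $6^d\,\mathbb E_p[Q]/M$.*

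*Proof.* The transcript includes the algorithm's coins. For $d=0$, the distance is at most the probability of making a query, which is at most $\mathbb E_p[Q]$. For $d\ge1$, let the root have owner $o$ and $m$ children.

Suppose first that $p=o$. Under $\mathcal D^o$ all children are tagged $o$. The law $\mathcal D^{p'}$ is the uniform mixture over $k$ of the laws in which only child $k$ is retagged $p'$. Let $Q_k$ count the queries below child $k$. We use convexity and the induction hypothesis, treating the other subtrees as coins. The distance is at most
$$\frac1m\sum_k\frac{6^{d-1}\,\mathbb E_o[Q_k]}{M/m}=\frac{6^{d-1}\,\mathbb E_o[Q]}{M}.\tag{1}$$

For general $p$, stop the algorithm once its transcript is more than twice as likely under $\mathcal D^o$ as under $\mathcal D^p$. Call this event $S$. The stopped algorithm queries only from transcripts with likelihood ratio at most 2. Its expected number of queries under $\mathcal D^o$ is thus at most $2\mathbb E_p[Q]$.

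Put $x=2\cdot6^{d-1}\mathbb E_p[Q]/M$. By (1), the stopped transcript laws under $p$ and $p'$ are each within $x$ of the law under $o$. Since $\Pr_o(S)\ge2\Pr_p(S)$, it follows that $\Pr_p(S)\le x$. For any event $E$ of the full transcript, $E\setminus S$ is an event of the stopped transcript. Hence
$$\Pr\nolimits_p(E)-\Pr\nolimits_{p'}(E)\le\Pr\nolimits_p(S)+\Pr\nolimits_p(E\setminus S)-\Pr\nolimits_{p'}(E\setminus S)\le3x.\qquad\square$$

*Proof of Theorem 4.1.* Run the learner, sample a play from its output, and query that play. Player 1 is the loser with probability at least $0.81$ under $\mathcal D^1$ and at most $0.19$ under $\mathcal D^2$. Lemma A.1 gives $0.62\le6^H(K+1)/\Lambda$. $\square$

## B Proof of Theorem 4.2

Give every draw and every rollout payoff its own independent random seed. With the same seeds, the on-demand run computes the same values as the full run. We therefore prove correctness for the full run, and then count the episodes requested on demand. Put $\beta=\sqrt{\ell/T}\le\epsilon/(11H)$.

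**Lemma B.1.** *(i) If $j\prec i$ then $r(j)\le r(i)$, strictly if their owners differ. (ii) If $j\not\preceq i$ then $r(j)+g\ge r(i)$. (iii) If $n=2$ then $g=1$.*

*Proof.* For (i), append $i$ to a sequence ending at $j$. For (ii), either $j\succ i$ and (i) applies, or the two moves are incomparable.

For (iii), let $i,j$ be incomparable, so that their owners differ. If $r(j)>1$, take a sequence attaining $r(j)$ and let $i'$ be its last move owned by $p(i)$. Then $r(j)\le r(i')+1$. Also $i'\prec i$, since otherwise $i\preceq i'\prec j$. Thus $r(j)\le r(i)+1$, and the reverse inequality is symmetric. $\square$

By (i), the belief $b_i^t$ depends only on $t|_{r(i)-1}$.

Let $U_i^t(h,a)$ be the expected payoff to $p(i)$ when the play agrees with $(h,a)$ and all other moves follow $\pi^t$. Define $G_i^\tau$ in the same way as $\hat G_i^\tau$, with $U_i^t$ in place of $X_i^t$. Let $\mathcal F_\tau$ be generated by all seeds used before block $\tau$ begins.

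**Lemma B.2.** *For $\tau\in[T]^{r(i)}$, we have $\mathbb E\big[\hat G_i^\tau(h,a)-G_i^\tau(h,a)\mid\mathcal F_\tau\big]=0$.*

*Proof.* The seeds of $\sigma_j^t$ belong to the block $t|_{r(j)+g}$. Say that they *expire* when this block ends. We claim that $\pi^t$ is a function only of earlier payoff seeds and of sampling seeds that expired before $t$.

We argue by induction on $t$. The policy $\pi_k^t$ is computed from beliefs and rollouts of move $k$ at times $t'$ with $t'|_{r(k)}<t|_{r(k)}$. These depend on $\pi^{t'}$, on payoff seeds at $t'$, and on the seeds of $\sigma_j^{t'}$ for $j\not\preceq k$. For such $j$, Lemma B.1(ii) gives $t'|_{r(j)+g}<t|_{r(j)+g}$. Those seeds have therefore expired, which proves the claim.

Now let $t$ lie in block $\tau$. The rollout $X_i^t(h',a)$ uses its own payoff seed and the seeds of $\sigma_j^t$ for $j\not\preceq i$. These have not expired, and by Lemma B.1(ii) their blocks lie within $\tau$. They are therefore independent of the pair $(\mathcal F_\tau,\pi^t)$. Distinct moves use independent seeds, so
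$$\mathbb E\big[X_i^t(h',a)\mid\mathcal F_\tau,\pi^t\big]=U_i^t(h',a).$$
The beliefs $b_i^t$ are $\mathcal F_\tau$-measurable. Averaging over $h'$ and $t$ completes the proof. $\square$

**Lemma B.3.** *With probability at least $1-\delta/4$, for all $i$, $h$, $a$ and $\tau\in[T]^{r(i)-1}$,*
$$\frac1T\sum_{l=1}^T\Big[G_i^{(\tau,l)}(h,a)-\sum_{a'}\pi_i^{(\tau,l)}(a'\mid h)\,G_i^{(\tau,l)}(h,a')\Big]\le4\beta.\tag{2}$$

*Proof.* On any $T$ gain vectors in $[0,1]^{A_i}$, exponential weights has regret at most $(\ln A_i)/\eta+\eta T/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $\hat G$ in place of $G$, the left side of (2) is thus at most $\beta/\sqrt2$.

The policy $\pi_i^{(\tau,l)}$ is $\mathcal F_{(\tau,l)}$-measurable. By Lemma B.2, the differences between the summands for $G$ and for $\hat G$ are martingale differences bounded by 2. By Azuma's inequality, their average exceeds $\sqrt8\beta$ with probability at most $e^{-\ell}$. There are at most $HZNT^R$ choices of $(i,h,a,\tau)$, and $1/\sqrt2+\sqrt8<4$. $\square$

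**The deviation tree.** Fix the computed policies and a player $p$. Draw $t$ uniformly, draw the deal, and let the opponents follow $\pi^t$. We carry out the moves in the following order, which respects $\prec$ and so preserves the law of the play. For each move $i$ of $p$ in turn:

1. Reveal $t|_{r(i)-1}$ to $p$.
2. Play the remaining ancestors of $i$ in time order, revealing each open one. All of these belong to opponents.
3. Reveal the rest of the information set at $i$.
4. Let $p$ choose an action.

At the end, reveal $t$, play the remaining moves in time order while revealing each open one, and then reveal everything.

The information states of $p$ form a one-player tree with chance nodes. Every policy of $p$ in the game is a strategy in this tree. Let $W(v)$ be the optimal value at node $v$. Let $Y(v)$ be the expected payoff from $v$ when the remaining moves of $p$ follow $\pi^t$. In particular, $Y(\mathrm{root})$ is the payoff to $p$ under the uniform mixture of the $\pi^t$.

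**Lemma B.4.** *If (2) holds throughout, then $W(\mathrm{root})\le Y(\mathrm{root})+4H\beta$.*

*Proof.* At leaves $W=Y$. At chance nodes, both are averages over the children with the same weights.

Consider a decision node $v$ for move $i$, with revealed prefix $\tau=t|_{r(i)-1}$. The moves played so far are exactly the ancestors of $i$. Move $i$ sees all its open ancestors and recall is perfect, so $p$ knows exactly $\tau$ and its information set.

By Lemma B.1(i), the probabilities of the opponents' moves so far depend on $t$ only through $\tau$. Given $v$, the time $t$ is therefore uniform on block $\tau$. The position is independent of $t$ and has law $b_i^t(\cdot\mid h)$, for any $h$ in the information set. Writing $va$ for the child reached by $a$, we obtain
$$Y(va)=\frac1T\sum_lG_i^{(\tau,l)}(h,a),\qquad Y(v)=\frac1T\sum_l\sum_{a'}\pi_i^{(\tau,l)}(a'\mid h)\,G_i^{(\tau,l)}(h,a').$$
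By (2), $\max_aY(va)\le Y(v)+4\beta$. Each path has at most $H$ decision nodes, so backward induction gives the claim. $\square$

**Lemma B.5.** *With probability at least $1-\delta$, the uniform mixture of the $\rho^t$ is an $\epsilon$-CCE.*

*Proof.* Condition on all the $\pi^t$, and assume (2). Fix an open move $j$, a prefix $\tau$ and a context. Let $P$ be any mixture of the distributions $\pi_j^\tau(\cdot\mid h)$ with this context, so that $P\le Z\bar\pi$. For a fixed $f$ with values in $[0,1]$, the sum $\sum_a\kappa(a)P(a)f(a)$ is an average of $Z^2T$ independent variables in $[0,Z]$. Hoeffding's inequality gives
$$\Big|\sum_a\kappa(a)P(a)f(a)-\sum_aP(a)f(a)\Big|\le\beta\tag{3}$$
except with probability $2e^{-2\ell}\le e^{-\ell}$.

We apply (3) in three families of cases:

- (A) $P=\pi_j^\tau(\cdot\mid h)$ and $f=1$.
- (B) A node $v$ of a deviation tree reveals an opponent's open move, $P$ is its chance distribution, and $f(a)=W(va)$. The prefix and the context of the move are known at $v$, so $P$ has the required form.
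- (C) We fix $p$, $t$, $\theta$ and $z_1,\dots,z_{j-1}$. Then $P$ is the policy $\pi_j^t$ at this position, and $f(a)$ is the expected payoff to $p$ under $\pi^t$ after $a$.

Each family has at most $H^2ZNT^R$ members. All cases hold together except with probability $3\delta/4$.

The *weighted payoff* of a player is its expected payoff with each play multiplied by the factors $\kappa$ of the open moves concerned. For a deviation these are the opponents' open moves. With no deviation they are all open moves. By (A), $\kappa\pi_j$ lies between $(1-\beta)\rho_j$ and $(1+\beta)\rho_j$. Put $\gamma_k=(1+\beta)^k-1$, and note that $\gamma_H\le2H\beta$.

*Deviations.* Define $\tilde W$ by the recursion for $W$, using weights $\kappa(a)P(a)$ at the nodes in (B). The weighted payoff of every deviation is at most $\tilde W(\mathrm{root})$. By (A), the weights at such a node sum to at most $1+\beta$. If $\tilde W\le W+\gamma_{k-1}$ at its children, then by (B)
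$$\tilde W(v)\le W(v)+\beta+(1+\beta)\gamma_{k-1}=W(v)+\gamma_k .$$
Other nodes add no error, so $\tilde W(\mathrm{root})\le W(\mathrm{root})+\gamma_H$. The weighted payoff is at least $(1-\beta)^H$ times the true payoff against $\rho$. By Lemma B.4, every deviation therefore earns at most $Y(\mathrm{root})+5H\beta+\gamma_H$.

*No deviation.* The same induction, using (C) and the lower half of (3), shows that the weighted payoff is at least $Y(\mathrm{root})-\gamma_H$. It is also at most $1+\gamma_H$ times the true payoff under $\rho$. The true payoff is thus at least $Y(\mathrm{root})-2\gamma_H$.

The gain from deviating is at most $5H\beta+3\gamma_H\le11H\beta\le\epsilon$. $\square$

**Lemma B.6.** *The on-demand run plays at most $\Lambda(8Z^3T^{g+2})^H$ episodes.*

*Proof.* Take an open move $j$, a context $c$ and a time $t$. Its *repertoire* is the set of actions that the full run draws at positions with context $c$ during block $t|_{r(j)-1}$, either in step 2 or for the output. Its size is at most
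$$ZT^{g+1}+Z^2T^2\le L:=2Z^2T^{g+1}.$$
An open move in a play or context is an *experiment* at time $t$ if its action lies outside its repertoire. Call $(i,c,t)$ *admissible* if $c$ is a context of $i$ whose experiments at time $t$ form a chain. We show that policies are requested only at admissible triples.

The initial requests concern contexts reachable when at most one player departs from $\rho^t$. All their experiments belong to that player, so they form a chain by perfect recall.

Suppose the policies $\pi_i^t$ are requested at an admissible $(i,c,t)$. This calls for beliefs and rollouts at positions with context $c$, at earlier times $t'$ with $t'|_{r(i)-1}=t|_{r(i)-1}$. By Lemma B.1(i), the ancestors of $i$ have the same repertoires at $t'$ as at $t$. So $(i,c,t')$ is admissible.

The beliefs use policies at contexts contained in $c$, which are admissible. In a rollout, every move $j\not\preceq i$ follows $\sigma^{t'}$ and is not an experiment. The experiments are thus those of $c$, together possibly with $i$. Since $i$ sees all its open ancestors, they form a chain. Every context met in the rollout is therefore admissible. Each request refers only to earlier times, so the recursion terminates.

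It remains to count. Fix $i$ and $t$. There are at most $2^H$ choices for the set $C$ of experiments in an admissible context, and $C\cup\{i\}$ is a chain. Choosing actions in time order gives at most $\Lambda L^H$ pairs $(c,a)$ for each $C$. Each context has at most $Z$ positions, and each rollout is played once. The total is at most
$$H\,T^R\,Z\,2^H\Lambda L^H\le\Lambda\big(8Z^3T^{g+2}\big)^H.\qquad\square$$

*Proof of Theorem 4.2.* The on-demand output agrees with $\rho^t$ wherever a unilateral deviation can lead. It therefore satisfies the equilibrium inequalities of Lemma B.5. Lemma B.6 bounds the number of episodes. $\square$

## C Proof of Theorem 5.1

*Proof of (a).* We use the interchange of moves of Thompson (1952). Call two moves of one player *tied* if they see the same opponent moves. By perfect recall, each class of tied moves is consecutive in that player's order.

The opponent moves that see a given move form a final segment of the opponent's order, so these sets are nested. Reorder each class so that moves seen by more opponent moves come first. Let each move see its owner's earlier moves in the new order, and the same opponent moves as before.

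In either order, a pure strategy amounts to choosing the actions of each class as a function of the opponent actions it sees. The two games are therefore equivalent. The pairs of moves in which one sees the other are unchanged, and so is $\Lambda$.

It remains to show that the new relation is transitive. It is then a strict partial order, any linear extension serves as a time order, and no move is secret. Suppose $k$ sees $j$ and $j$ sees $i$. If all three have the same owner, then $k$ sees $i$. Otherwise there are three cases.

- *Only $j$ and $k$ share an owner.* Then $k$ sees every opponent move that $j$ sees, including $i$.
- *Only $i$ and $k$ share an owner.* Then $k$ sees $j$ and $i$ does not. So $k$ lies in a later class and sees $i$.
- *Only $i$ and $j$ share an owner.* If they are tied, $k$ sees $i$ by the choice of order. If not, $j$ sees an opponent move $y$ that $i$ does not see, and originally $y<j<k$. If $k$ did not see $i$, then by perfect recall neither would $y$. The moves $(x,y,x',y')=(i,y,j,k)$ would then form a commitment. $\square$

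Part (b) and Theorem 5.2 both use the following lemma.

**Lemma C.1.** *Suppose a collection of passwords are independent and uniform on $M$ values. An algorithm makes at most $K$ guesses, each testing one value of one password. Then the expected number of passwords it hits is at most $2K/M$.*

*Proof.* Fix the coins and all passwords but one. Let $d\le M$ be the number of distinct values tried for this password when every guess at it is rejected. It is hit with probability $d/M$. The expected number of guesses at it is at least $\sum_{l=0}^{d-1}(1-l/M)\ge d/2$. Averaging and summing over passwords gives the claim. $\square$

*Proof of (b).* Give every move outside the commitment a single action. Let
$$x=(b,w)\in\{0,1\}\times\mathbb Z_k,\qquad y\in\mathbb Z_k,\qquad x'\in[100k],\qquad y'\in\{0,1\}.$$
Then $N=400k^3$. Among these four moves the maximal chains are $\{x,x'\}$ and $\{y,x',y'\}$, so $\Lambda=200k^2$.

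Draw independent uniform passwords $\varphi(y,v)\in[100k]$ for $y,v\in\mathbb Z_k$. The owner of $x$ receives 1 if $x'=\varphi(y,w+by)$ and $y'\ne b$, and 0 otherwise. If $x$ is uniform and the answer is always correct, then $(y,x')$ is independent of $b$. The value of the game is thus at least $1/2$.

Let $\mu$ be the policy learned for this player. Let $\lambda(y,v)$ be the probability that $\mu$ answers correctly after $x=(0,v)$ and challenge $y$. Each episode tests at most one guess. After training, make one further guess for each $(y,v)$ by sampling that answer from $\mu$. With $K\le k^3$, Lemma C.1 gives
$$\mathbb E\sum_{y,v}\lambda(y,v)\le\frac{2(k^3+k^2)}{100k}\le\frac{k^2}{25}.$$

Say that $(x,y)$ *collides* if $\varphi(y,w+by)$ equals another password $\varphi(y,v)$. For fixed $x$, these events are independent across $y$, and each has probability at most $1/100$. Let $\chi$ be the largest, over $x$, of the fraction of colliding $y$. Hoeffding's inequality and a union bound give $\mathbb E\chi\le1/100+o(1)$.

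Now let the opponent choose $y$ uniformly. If $x'=\varphi(y,v)$ for exactly one $v$, the answer is correct only for $x=(0,v)$ and $x=(1,v-y)$. The opponent names the bit of whichever is more likely. By the Cauchy–Schwarz inequality, $\mu$ earns at most
$$\chi+\frac1k\sum_{y,v}\min\{\mu(0,v)\lambda(y,v),\ \mu(1,v-y)\}\ \le\ \chi+\frac1k\Big(\sum_{y,v}\mu(0,v)\mu(1,v-y)\Big)^{1/2}\Big(\sum_{y,v}\lambda(y,v)\Big)^{1/2}.$$
The first sum on the right equals $\Pr(b=0)\Pr(b=1)\le1/4$. The expectation of the bound is therefore at most $0.11+o(1)$, which is below $1/8$ for large $k$.

By Markov's inequality, $\mu$ guarantees less than $1/4$ with probability greater than $1/2$. The same holds for some fixed $\varphi$. Since the value is at least $1/2$, this gives $\mathrm{NashConv}>1/4$. $\square$

## D Proof of Theorem 5.2

Let $F$ be an $A\times A$ Hadamard matrix with columns $F_0,\dots,F_{A-1}$, where $F_0$ is all ones. In each of the first $D-1$ rounds, the min-player has $A$ *continue* actions and $2A-2$ *tests* $(j,\pm)$ with $1\le j<A$.

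The first test fixes the max-player's payoff at $(1\pm F_{aj})/2$, where $a$ is the max-player's action in that round. If there is no test, let $h$ be the history of the first $D-1$ rounds. The payoff is then $1/2$ if the max-player's last action equals a password $\varphi(h)$, and 0 otherwise. The passwords are independent and uniform on $A$ values.

Playing uniformly and then giving the password guarantees $1/2$. If $\mathrm{NashConv}\le\epsilon$, the learned policy $\mu$ must therefore guarantee $1/2-\epsilon$.

Write $\mu_h$ for its action distribution after history $h$. Since $\sum_{j\ge0}\langle\mu_h,F_j\rangle^2=A\|\mu_h\|_2^2$, some $j\ge1$ has $\langle\mu_h,F_j\rangle^2\ge\|\mu_h\|_2^2-1/A$. Call a history *peaked* if $\|\mu_h\|_2^2>1/A+64\epsilon^2$. At a peaked history in the first $D-1$ rounds, some test holds the max-player to at most $1/2-4\epsilon$.

Let the min-player use such a test at the first opportunity, and until then choose uniformly among the continue actions. Let $\alpha$ be the probability of a test. Let $S$ be the probability of no test and a correct password. When the learner succeeds,
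$$\tfrac12-\epsilon\le\alpha\big(\tfrac12-4\epsilon\big)+\tfrac S2 .$$
Using $S\le1-\alpha$, this gives $\alpha\le1/4$, and then $S\ge3/4$. Hence $\mathbb E S\ge3/8$.

Let $P(h)$ be the probability of reaching the last round with history $h$ and no test. Put $\Gamma=\min\{A^2,A/\epsilon^2\}/65$. Each round multiplies the sum of squared reach probabilities by at most $(1/A+64\epsilon^2)/A\le1/\Gamma$. Therefore
$$\sum_hP(h)^2\le\Gamma^{-(D-1)}.$$

Let $\mathcal K$ be the set of histories whose password was hit, or was guessed at least $A/2$ times, during the $K$ training episodes. By Lemma C.1, $\mathbb E|\mathcal K|\le2K/A+2K/A$. Given the transcript, which determines $\mu$ and $P$, every other password is uniform on more than $A/2$ values. The Cauchy–Schwarz and Jensen inequalities give
$$\frac38\le\mathbb E S\le\frac2A+\mathbb E\sum_{h\in\mathcal K}P(h)\le\frac18+\sqrt{\frac{4K}{A\,\Gamma^{D-1}}}.$$
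It follows that $K\ge A\Gamma^{D-1}/64$. $\square$
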